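\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}

\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\hS}{\hat{\bm{\Sigma}}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\EW}{\mathcal{E}_{\mathrm{Wiener}}}
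\newcommand{\sing}{\chi_{\mathrm{sing}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumptions}

\title{The Exact Minimax Error of Learned Denoisers\\ in the Proportional Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a signal $\bx\sim\calN(0,\bSigma)$ in $\bbR^d$ can be recovered from white Gaussian noise when $\bSigma$ is unknown and the denoiser is learned from $n$ clean samples, with $n/d\to\kappa\in(0,\infty)$. Earlier work computes the error of particular training procedures. We compute the best worst-case error achievable by any procedure, linear or not, as a function of $\kappa$ and of the error of the Wiener filter. No condition is placed on $\bSigma$. The answer is expressed through three scalar equations and is attained by a single linear denoiser. The equations are the Bode--Fano sum rules of broadband matching, applied to the Stieltjes transform of the sample spectrum, and the least favorable spectrum is obtained from their solution by a conformal map. The minimax excess error over the Wiener filter, per coordinate, equals $1-\kappa$ up to a critical ratio $\kappa_c\in(0.819,1)$ and is strictly larger beyond it. It is asymptotic to $4/(27\kappa)$ as $\kappa\to\infty$. In that limit, least squares with an optimally tuned injected noise covariance is worse by a factor of at least $27/4$.
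\end{abstract}

\section{Introduction and Related Works}

For a Gaussian signal in Gaussian noise, the best denoiser is the Wiener filter. It depends on the signal covariance, which in most applications is available only through examples. Diffusion models are a prominent case: they learn to remove white noise from a finite set of clean samples.

Ghane, Akhtiamov and Hassibi \cite{GAH} posed the problem of designing a denoiser from $n$ clean samples when $n/d\to\kappa>1$. They found the limiting error of least squares trained on artificially corrupted samples and optimized the injected noise. They also observed that the result sometimes beats the empirical Wiener filter. This leaves open how far either method is from the best possible one, and which covariances make the problem hardest. We answer both questions for white noise and every $\kappa>0$.

Related analyses also concern specific estimators. These include least squares \cite{Holler}, learned Tikhonov regularizers \cite{Alberti}, and the empirical Wiener filter in linear diffusion models \cite{MG,WZP}.

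The closest technical work is on covariance estimation. For a given population spectrum, Ledoit and P\'ech\'e \cite{LP} found the limiting signal variance along the sample eigenvectors, which determines the best eigenvalue shrinkage \cite{LW}. These variances can be estimated by sample splitting \cite{ADZ,Lam}. The link between shrinkage and rotation-invariant priors is also well known \cite{BBP,YXWB}. A minimax result requires one more step, which is to maximize the resulting error over all population spectra. Exact minimax results in this regime are available when invariance or a conjugate prior settles the problem \cite{JS,Dicker,Mourtada}, and for shrinkage with finitely many spikes \cite{DG}. These methods do not apply to our loss, and we know of no earlier solution of this maximization.

We solve it with tools from circuit theory. After a change of variable, the Stieltjes transform of the sample spectrum is the impedance of a passive network. The denoising error turns out to depend only on the return loss of this network, apart from a contribution of the null space. Return loss is constrained by the sum rules of Bode \cite{Bode} and Fano \cite{Fano}.

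\section{Problem Setting and Preliminaries}

Bold letters denote vectors and matrices, and $x_+=\max(x,0)$. Let $\bX\in\bbR^{n\times d}$ have independent $\calN(0,\bSigma)$ rows. A \emph{learning rule} assigns to $\bX$ a denoiser $D_\bX:\bbR^d\to\bbR^d$, measurably and possibly at random. The generalization error of a denoiser $D$ is
\[
\calE_{\bSigma}(D)=\bbE_{\bx,\bz}\|D(\bx+\bz)-\bx\|^2 ,
\]
where $\bx\sim\calN(0,\bSigma)$ and the noise $\bz$ are independent of each other and of $\bX$.

\begin{assumption}\label{ass}
\begin{enumerate}
\item The noise is $\bz\sim\calN(0,\bI_d)$.
\item $n,d\to\infty$ with $n/d\to\kappa\in(0,\infty)$.
\end{enumerate}
\end{assumption}

The covariance $\bSigma\succeq0$ may be singular, and its norm may grow arbitrarily fast. By whitening, the results cover any known invertible noise covariance $\bSigma_\bz$, with the error measured in the norm $\|\bSigma_\bz^{-1/2}\cdot\|$. If $\bSigma$ were known, the smallest error would be
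\[
\EW(\bSigma)=\tr\bigl[\bSigma(\bSigma+\bI)^{-1}\bigr].
\]

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{Suppose that $\EW(\bSigma)\approx ed$. What is the smallest error that a learning rule can guarantee? Which rule achieves it, and which $\bSigma$ is the hardest?}}
\medskip

The optimal rule will be the Wiener filter built from the sample-splitting covariance estimator of \cite{ADZ,Lam}. Set aside $n_0=\lceil\sqrt n\rceil$ samples $\bx_1,\dots,\bx_{n_0}$. Let $\bu_1,\dots,\bu_d$ be an orthonormal eigenbasis of the second-moment matrix of the remaining samples. Put
\begin{equation}\label{eq:rule}
\hat\tau_i=\frac1{n_0}\sum_{j=1}^{n_0}(\bu_i^T\bx_j)^2,\qquad
\hat\bW=\sum_{i=1}^d\frac{\hat\tau_i}{1+\hat\tau_i}\,\bu_i\bu_i^T .
\end{equation}

\noindent\textbf{Main Contributions:}
\begin{itemize}
\item Theorem~\ref{thm:main} gives the optimal worst-case error for every $\kappa$ and $e$, among all learning rules.
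\item Theorem~\ref{thm:lf} identifies a least favorable population spectrum.
\item Corollaries~\ref{cor:regret} and~\ref{cor:phase} give the minimax excess error, its phase transition, and its sharp decay for large $\kappa$.
\end{itemize}

\section{Main Results}

Fix $0<e<\min(1,\kappa)$ and put $a=\sqrt{1-e/\kappa}$. For $k\in(0,1)$ and $u,v\in\bbR$, define
\[
H(y)=\Bigl(1-\frac{(y^2-v)^2+u^2y^2}{k^2y^2(y^2+1)}\Bigr)_+^{1/2},\qquad \Psi(y)=\artanh H(y).
\]
In this section $b$ runs over the roots of $b^2-ub+v$ that have positive real part, counted with multiplicity. Call $(k,u,v)$ \emph{admissible} if $1-u+v>0$, $\sign v=\sign(1-\kappa)$, and
\begin{align}
\frac1\pi\int_0^\infty\Psi(y)\,dy+\sum_b b&=\frac1a,\label{eq:E1}\\
\frac1\pi\int_0^\infty\frac{\Psi(y)}{1+y^2}\,dy+\frac12\sum_b\log\Bigl|\frac{1+b}{1-b}\Bigr|&=\artanh a,\label{eq:E2}\\
\frac1\pi\int_0^\infty\frac{\Psi(y)}{y^2}\,dy+\sum_b\frac1b&=\frac{a\kappa}{\kappa-1}+\frac kv\,\mathbf 1_{\{\kappa<1\}}.\label{eq:E3}
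\end{align}
For $\kappa=1$ the sign condition reads $v=0$, and \eqref{eq:E3} is omitted. Define
\begin{equation}\label{eq:F}
F(\kappa,e)=\kappa a\max_{(k,u,v)\ \mathrm{admissible}}\Bigl(\frac1\pi\int_0^\infty H(y)\,dy+\frac{v_+}{k}\Bigr).
\end{equation}
For the remaining values of $e$, set $F(\kappa,0)=0$, and $F(\kappa,e)=1$ when $\min(1,\kappa)\le e\le1$.

\begin{theorem}\label{thm:main}
Admissible triples exist, and the maximum in \eqref{eq:F} is attained. Under Assumptions~\ref{ass}, the following hold for every $e\in[0,1]$.
\begin{enumerate}
\item[(a)] For every sequence of covariances with $\EW(\bSigma)/d\to e$, the denoiser \eqref{eq:rule} satisfies
\[
\limsup\frac1d\,\bbE\,\calE_{\bSigma}(\hat\bW)\le F(\kappa,e).
\]
\item[(b)] There are diagonal matrices $\bT_d\succeq0$ with $\EW(\bT_d)/d\to e$ such that, for $\bSigma=\bO\bT_d\bO^T$ with $\bO$ Haar orthogonal,
\[
\liminf\frac1d\,\inf_{D}\bbE\,\calE_{\bSigma}(D_\bX)\ge F(\kappa,e).
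\]
The infimum is over all learning rules, including nonlinear rules that know $\bT_d$.
\end{enumerate}
\end{theorem}

The rule $\hat\bW$ does not use $e$, so it is minimax for all values of $e$ at once. Maximizing over $e$ gives the price of not knowing the covariance.

\begin{corollary}\label{cor:regret}
Under Assumptions~\ref{ass},
\[
\lim\frac1d\,\inf_D\,\sup_{\bSigma\succeq0}\bigl[\bbE\,\calE_{\bSigma}(D_\bX)-\EW(\bSigma)\bigr]
=R(\kappa):=\sup_{0\le e\le1}\bigl[F(\kappa,e)-e\bigr],
\]
and $\hat\bW$ attains this limit.
\end{corollary}

\begin{corollary}\label{cor:phase}
\begin{enumerate}
\item[(a)] For $0<e<\min(1,\kappa)$, we have $e<F(\kappa,e)\le e+e^2(1-e)/\kappa$.
\item[(b)] There is $\kappa_c\in(0.819,1)$ such that $R(\kappa)=1-\kappa$ for $\kappa\le\kappa_c$, while $(1-\kappa)_+<R(\kappa)\le\frac4{27\kappa}$ for $\kappa>\kappa_c$.
\item[(c)] $\kappa R(\kappa)\to\frac4{27}$ as $\kappa\to\infty$.
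\end{enumerate}
\end{corollary}

\begin{remark}
The two phases have different hardest instances. Below $\kappa_c$, the hardest signal is very strong and has rank just above $n$. The Wiener filter removes the noise from about $d-n$ dimensions, while no learned denoiser removes a positive fraction of the noise. Above $\kappa_c$, the spectra of Theorem~\ref{thm:lf} are harder. Part (a) also shows that for $\kappa<1$ the function $F(\kappa,\cdot)$ jumps at $e=\kappa$, from at most $2\kappa-\kappa^2$ to $1$.
\end{remark}

Finally, we describe the matrices $\bT_d$.

\begin{theorem}\label{thm:lf}
Let $0<e<\min(1,\kappa)$, and let $(k,u,v)$ attain the maximum in \eqref{eq:F}. Define $Z(p)$ for $p>0$ by
\begin{equation}\label{eq:lf}
\frac{1-Z(p)}{1+Z(p)}=\prod_b\frac{p-ab}{p+ab}\;\exp\Bigl(-\frac1\pi\int_{\bbR}\frac{p\,\Psi(\omega/a)}{p^2+\omega^2}\,d\omega\Bigr).
\end{equation}
There is a probability measure $\sigma_\star$, with compact support in $(0,\infty)$, for which $Z$ solves the Marchenko--Pastur equation
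\[
pZ(p)+\frac1\kappa\int\frac{tZ(p)}{p+tZ(p)}\,d\sigma_\star(t)=1,\qquad p>0.
\]
Theorem~\ref{thm:main}(b) holds for any $\bT_d$ whose eigenvalues stay in a compact subset of $(0,\infty)$ and whose spectral distributions converge to $\sigma_\star$.
\end{theorem}

\section{Proof Technique and Sketches}

Let $\nu$ be the limiting spectral distribution of $\bX\bX^T/n$, and let
\[
Z(p)=\int\frac{p}{p^2+\lambda}\,d\nu(\lambda),\qquad S=\frac{1-Z}{1+Z},\qquad \psi(\omega)=-\log|S(i\omega)|.
\]
In circuit terms, $Z$ is an impedance, $S$ is its reflection coefficient against a unit resistor, and $\psi$ is the return loss.

\medskip\noindent\textbf{Sketch of the proof of Theorems~\ref{thm:main} and~\ref{thm:lf}:}
Take $\kappa>1$ for simplicity. The symmetrized singular values of $\bX/\sqrt n$ have density $\re Z(i\omega)/\pi$. By \cite{LP}, the signal variance along the corresponding singular vectors is $|Z(i\omega)|^{-2}$. Hence the best error, divided by $n$, is
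\[
\frac1\pi\int\frac{\re Z(i\omega)}{1+|Z(i\omega)|^2}\,d\omega=\frac1{2\pi}\int\tanh\psi(\omega)\,d\omega .
\]
We then relax the problem, and keep only three facts about $\nu$. They concern its total mass, its atom at zero, and the Wiener error, which translates into $Z(a)=a$. These are conditions on $S$ at $p=\infty$, $0$ and $a$. Given the zeros of $S$, they are linear constraints on $\psi$. Since $\tanh$ is concave, the optimal $\psi$ has a water-filling form. Varying the zeros shows that there are at most two of them. This leads to \eqref{eq:E1}--\eqref{eq:F} and to the upper bound.

The main difficulty is that a measure with these three properties need not be the sample spectrum of any covariance. We show that the maximizer is. The optimality conditions imply that the gain $1/(1+|Z|^2)$ extends, as a function of $\lambda=\omega^2$, to an analytic map of the upper half-plane into itself. With this extension we continue the reciprocal Stieltjes transform through the support of $\nu$ and obtain a conformal map. Its inverse encodes a positive measure, which is $\sigma_\star$. An integration by parts on the orthogonal group then shows that no rule beats the value above under the Haar prior. Complete proofs are in the Appendix.

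\section{Examples}

\subsection{Comparison with noise-injected least squares}
Consider the least-squares denoiser of \cite{GAH} with one noise covariance, chosen optimally with knowledge of $\bSigma=c\bI$. By the corollary for scalar covariances in \cite{GAH}, its limiting error per coordinate is
\[
\frac{4(\kappa-1)^2c-(1+c)^2}{4(\kappa-1)(\kappa-2)(1+c)}\qquad\text{if }\max(c,1/c)<2\kappa-3,
\]
and is $\min(c,1)$ otherwise. For $1<\kappa\le2$, the choice $c=1$ gives excess error $1/2$. For $\kappa>2$, the choice $c=2\sqrt{\kappa-1}-1$ gives excess error $1/(\kappa-1+\sqrt{\kappa-1})$. By Corollary~\ref{cor:phase}, the worst-case excess error of this method exceeds $3R(\kappa)$ for every $\kappa>1$. It is at least $(27/4-o(1))R(\kappa)$ as $\kappa\to\infty$.

\subsection{As many samples as dimensions}
Take $\kappa=1$ and $u=v=0$. In terms of the complete elliptic integrals $K$ and $E$, equations \eqref{eq:E1} and \eqref{eq:E2} become $kK(k)=\pi/a$ and $\int_0^kK=\pi\artanh a$. The value of this triple in \eqref{eq:F} is $(K(k)-E(k))/(k^2K(k))$. Numerically, $1-k^2\approx10^{-4}$, $e\approx0.725$, and the value is about $0.833$. Thus $R(1)$ lies between about $0.108$ and $4/27\approx0.148$. These rounded values are not used in the proofs.

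\section{Conclusion and Future Directions}

We have determined the minimax error of learning a denoiser for Gaussian data in the proportional regime, together with a least favorable spectrum. We have not shown that the admissible triple is unique, which is why \eqref{eq:F} contains a maximum, and we have no closed form for $\kappa_c$. For colored noise with the unweighted Euclidean loss, the worst case need not be rotation invariant, and we leave that problem open. Another question is to find the hardest covariance when the error is integrated over noise levels, as it is in a diffusion model.

\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:lf}}

Put $\gamma=1/\kappa$ and $\epsilon=(\gamma-1)_+$. Unless stated otherwise, $0<e<\min(1,\kappa)$, so that $a^2=1-\gamma e$ lies strictly between $(1-\gamma)_+$ and $1$. We use the Herglotz representation, Fatou's boundary theorems and the canonical factorization of bounded analytic functions, all from \cite[Chapters I--II]{Garnett}.

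\subsection{The relaxed problem}

For a nonzero finite measure $\nu$ on $[0,\infty)$, with total mass $|\nu|$, define
\[
m(z)=\int\frac{d\nu(\lambda)}{\lambda-z},\qquad m_0=\int\frac{d\nu(\lambda)}{\lambda},\qquad Z(p)=p\,m(-p^2),\qquad h(\omega)=\frac{2\re Z(i\omega)}{1+|Z(i\omega)|^2}.
\]
The function $Z$ has positive real part for $\re p>0$. Its boundary values $Z(i\omega)$ are finite and nonzero almost everywhere, and $\int h\le2\pi|\nu|$. Set
\begin{equation}\label{eq:J}
J(\nu)=1-|\nu|+\frac1{2\pi}\int_\bbR h(\omega)\,d\omega+\frac{\epsilon}{1+\epsilon m_0},
\end{equation}
where the last term is $0$ if $m_0=\infty$. We will maximize $J$ over the vaguely compact set
\[
\calM=\bigl\{\nu:\ |\nu|\le1,\ \ \nu\{0\}\ge1-\gamma,\ \ m(-a^2)=1\bigr\}.
\]
It is nonempty, since it contains $a^2\delta_0$. For $\nu\in\calM$, let $\mu=\nu+(\gamma-1)\delta_0\ge0$. Let $\rho$ be the measure on $[0,\infty)$ in the Herglotz representation
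\begin{equation}\label{eq:rho}
\frac1{Z(p)}=\beta p+\int\frac{p}{p^2+\lambda}\,d\rho(\lambda).
\end{equation}

\begin{lemma}\label{lem:dual}
For $\nu\in\calM$,
\begin{equation}\label{eq:dual}
\gamma-J(\nu)=\sup_f\Bigl\{\int(2f-f^2)\,d\mu-\int f^2\,d\rho\Bigr\},
\end{equation}
where $f$ ranges over $C_c[0,\infty)$ or, equivalently, over $L^2(\mu+\rho)$. Moreover, $J$ attains its maximum $J_\star$ on $\calM$.
\end{lemma}

\begin{proof}
The supremum equals $\int f_*\,d\mu$, where $f_*=d\mu/d(\mu+\rho)$. Since $|\mu|=|\nu|+\gamma-1$, we must show that $\int(1-f_*)\,d\mu$ is the sum of the last two terms of \eqref{eq:J}.

View $\nu$ and $\rho$ as even measures in $\omega=\pm\sqrt\lambda$. Their absolutely continuous parts have densities $\re Z/\pi$ and $\re Z/(\pi|Z|^2)$. Their singular parts are carried by the disjoint sets where $\re Z\to\infty$ and where $\re(1/Z)\to\infty$. Hence $(0,\infty)$ contributes $\frac1{2\pi}\int h$. At the origin, $\rho\{0\}=1/m_0$. If this is positive, then $\nu\{0\}=0$ and $\mu\{0\}=\epsilon$. So the origin contributes $\epsilon/(1+\epsilon m_0)$.

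Vague convergence in $\calM$ implies pointwise convergence of $1/Z$, and hence vague convergence of $\rho$. By \eqref{eq:dual}, $J$ is an infimum of continuous functions. It is therefore upper semicontinuous and attains its maximum.
\end{proof}

\subsection{The upper bound}\label{sec:upper}

Let $t_j$ be the eigenvalues of $\bSigma$, and let $(\lambda_i,\bu_i)$ be the eigenpairs of $\hS=\bX^T\bX/n$. Put $\tau_i=\bu_i^T\bSigma\bu_i$ and
\[
\sigma_n=\frac1n\sum_{j=1}^d\delta_{t_j},\qquad \mu_n=\frac1n\sum_{i=1}^d\delta_{\lambda_i},\qquad \rho_n=\frac1n\sum_{i=1}^d\tau_i\delta_{\lambda_i}.
\]
The next lemma is a version of the results of \cite{MP,LP}. We include the proof because we allow mass at infinity.

\begin{lemma}\label{lem:rmt}
Suppose that $\sigma_n\to\sigma$ weakly on $[0,\infty]$ and $\int\frac t{1+t}\,d\sigma=1-a^2$. Then there is $\nu\in\calM$ such that, for each $x>0$, $m(-x)$ is the unique positive solution of
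\begin{equation}\label{eq:MP}
xm+\int\frac{tm}{1+tm}\,d\sigma(t)=1 .
\end{equation}
Almost surely, $\mu_n\to\mu$ and $\rho_n\to\rho$ vaguely. If the $t_j$ stay in a compact subset of $(0,\infty)$, the convergence is weak, and $\frac1n\sum_i(\bu_i^T\bSigma^{-1}\bu_i)\delta_{\lambda_i}$ also has a deterministic weak limit.
\end{lemma}

\begin{proof}
Take $\bSigma$ diagonal, so that the columns of $\bX$ are $\sqrt{t_j}\,\bg_j$ with $\bg_j$ standard normal. Let $\bK=\bX\bX^T/n$, and let $\bK_j$ be the same matrix with column $j$ of $\bX$ removed. Put
\[
m_n=\tfrac1n\tr(\bK+x\bI)^{-1},\qquad r_j=\tfrac1n\bg_j^T(\bK_j+x\bI)^{-1}\bg_j .
\]
The resolvents have norm at most $1/x$, and removing a column changes $m_n$ by at most $1/(nx)$. The Hanson--Wright inequality and a union bound therefore give $\max_j|r_j-m_n|\to0$ almost surely. The Schur complement formula gives
\begin{equation}\label{eq:schur}
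\bigl[(\hS+x\bI)^{-1}\bigr]_{jj}=\frac1{x(1+t_jr_j)},\qquad\text{and so}\qquad 1-xm_n=\frac1n\sum_j\frac{t_jr_j}{1+t_jr_j}.
\end{equation}
If $m_n\to0$ along a subsequence, then eventually all $r_j\le1$, and we get $1\le1-a^2$, which is false. So every limit point of $m_n$ is positive and solves \eqref{eq:MP}. The left side of \eqref{eq:MP} is strictly increasing in $m$, so $m_n$ converges.

Consequently the spectral distribution of $\bK$ converges vaguely to some $\nu$, and $\mu_n\to\nu+(\gamma-1)\delta_0\ge0$. At $x=a^2$ the solution is $m=1$, so $\nu\in\calM$. By \eqref{eq:schur},
\[
\int\frac{d\rho_n}{\lambda+x}=\frac1{nx}\sum_j\frac{t_j}{1+t_jr_j}\longrightarrow\frac1{x\,m(-x)}-1 .
\]
Comparison with \eqref{eq:rho} shows that $\rho_n\to\rho$ vaguely. If the $t_j$ stay in a compact subset of $(0,\infty)$, then $\|\hS\|$ is almost surely bounded, and the same computation applies with $t_j^{-1}$ in the numerator.
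\end{proof}

We now prove that
\begin{equation}\label{eq:upper}
\limsup\frac1n\,\bbE\,\calE_{\bSigma}(\hat\bW)\le J_\star\qquad\text{whenever }\EW(\bSigma)/d\to e.
\end{equation}
Use the notation above for the $n-n_0$ samples that define the eigenbasis in \eqref{eq:rule}. Direction $\bu_i$ contributes
\[
\frac{\tau_i}{1+\tau_i}+\frac{(\hat\tau_i-\tau_i)^2}{(1+\tau_i)(1+\hat\tau_i)^2}
\]
to the error. The second term vanishes if $\tau_i=0$, and otherwise is at most $(1-\tau_i/\hat\tau_i)^2$. Since $n_0\hat\tau_i/\tau_i$ is chi-squared with $n_0$ degrees of freedom,
\begin{equation}\label{eq:split}
\bbE\,\calE_{\bSigma}(\hat\bW)\le d-\bbE\sum_i\frac1{1+\tau_i}+O(d/n_0)
\end{equation}
uniformly in $\bSigma$. Pass to a subsequence along which $\sigma_n$ converges. For any $f\in C_c[0,\infty)$ we have $\frac1{1+\tau_i}\ge2f(\lambda_i)-f(\lambda_i)^2(1+\tau_i)$. Lemma~\ref{lem:rmt}, Fatou's lemma and \eqref{eq:dual} now give \eqref{eq:upper}.

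We also record the case $\bSigma=t\bI$ with $t=e/(1-e)$. Call the resulting measure $\nu_{\rm iso}$. It has mass $1$ and satisfies $\rho=t\mu$, so
\begin{equation}\label{eq:iso}
J_\star\ge J(\nu_{\rm iso})=1-a^2=J(a^2\delta_0).
\end{equation}
In particular, $J$ has a maximizer that is not a multiple of $\delta_0$.

\subsection{The Bayes error under a Haar prior}

\begin{lemma}\label{lem:bayes}
Let $\bT_d$ satisfy the hypotheses of Lemma~\ref{lem:rmt}, with eigenvalues in a fixed compact subset of $(0,\infty)$. If $\bSigma=\bO\bT_d\bO^T$ with $\bO$ Haar orthogonal, then $\liminf\frac1n\inf_D\bbE\,\calE_{\bSigma}(D_\bX)\ge J(\nu)$.
\end{lemma}

\begin{proof}
Write all matrices in an eigenbasis of $\hS$. Let $\bP=\bSigma^{-1}$, and let a bar denote conditional expectation given $\bX$. Implicit constants depend only on $\kappa$ and the compact set. Recall that $\|\hS\|=O(1)$ with exponential tails.

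\emph{Step 1: posterior means vary slowly.}
Let $\bM$ be either $\bSigma$ or $\bP$. The posterior of $\bO$ has density proportional to $\exp(-\frac n2\sum_i\lambda_iP_{ii})$ with respect to Haar measure. It is invariant under sign changes of the coordinates, so $\bar\bM$ is diagonal. Call its entries $\bar M_i$.

Under rotation in the $(i,j)$ plane, $M_{ii}$, $M_{jj}$ and $M_{ij}$ have derivatives $2M_{ij}$, $-2M_{ij}$ and $M_{jj}-M_{ii}$. Integration by parts gives
\[
\bar M_j-\bar M_i=n(\lambda_i-\lambda_j)\,\bbE[M_{ij}P_{ij}\mid\bX].
\]
Taking $\bM=\bP$ shows that $\bar P_i$ is a nonincreasing function of $\lambda_i$. By Cauchy--Schwarz,
\[
(\bar M_i-\bar M_j)^2\le n|\lambda_i-\lambda_j|\,|\bar P_i-\bar P_j|\,\bbE[M_{ij}^2\mid\bX].
\]
Partition $[0,\infty)$ into intervals of length between $\eta/2$ and $\eta$ whose positive endpoints are not atoms of $\mu$. Let $\calI$ be the set of indices $i$ with $\lambda_i$ in a given interval, and let $\bar M_\calI$ be the average of $\bar M_i$ over $\calI$. Since $\sum_jM_{ij}^2\le\|\bM\|^2$,
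\[
\sum_{i\in\calI}(\bar M_i-\bar M_\calI)^2=\frac1{2|\calI|}\sum_{i,j\in\calI}(\bar M_i-\bar M_j)^2\le\frac{n\eta}2\|\bM\|^2\max_{i,j\in\calI}|\bar P_i-\bar P_j| .
\]
By monotonicity, these maxima sum over the intervals to at most $\|\bP\|$. By Lemma~\ref{lem:rmt}, $\bar M_\calI$ converges in probability to a constant if the interval has positive $\mu$-measure, and the other intervals contain $o(n)$ indices. Approximate the resulting step function in $L^2(\mu)$. We obtain a deterministic $\phi\in C_c[0,\infty)$, $\phi\ge0$, with
\begin{equation}\label{eq:phi}
\limsup\tfrac1n\,\bbE\|\bar\bM-\phi(\hS)\|_F^2=O(\eta).
\end{equation}

\emph{Step 2: linear denoisers.}
Given $\bX$, the linear denoiser $(\bI+\bar\bSigma^{-1})^{-1}$ has expected error $d-\tr(\bI+\bar\bSigma)^{-1}$. Take $\phi$ from \eqref{eq:phi} with $\bM=\bSigma$, and put $f=1/(1+\phi)$. Then
\[
\frac1{1+\bar\Sigma_i}\le2f(\lambda_i)-f(\lambda_i)^2(1+\bar\Sigma_i)+(\bar\Sigma_i-\phi(\lambda_i))^2,\qquad \bar\Sigma_i=\bbE[\tau_i\mid\bX].
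\]
Sum over $i$, apply Lemma~\ref{lem:rmt} and \eqref{eq:dual}, and let $\eta\to0$. The expected error of this denoiser is at least $nJ(\nu)-o(n)$.

\emph{Step 3: arbitrary denoisers.}
Let $\by=\bx+\bz$, $\bs=\bbE[\bP\bx\mid\bX,\bx]$ and $\br=\bs-\bar\bSigma^{-1}\bx$. Given $\bSigma$, the Gaussian vector $\bP\bx-\bz$ is independent of $(\bX,\by)$. Hence $\bbE[\bs-\bz\mid\bX,\by]=0$, which can be rewritten as
\[
\bbE[\bx\mid\bX,\by]=(\bI+\bar\bSigma^{-1})^{-1}\bigl(\by-\bbE[\br\mid\bX,\by]\bigr).
\]
So the Bayes denoiser improves on the one in Step 2 by at most $\bbE\|\br\|^2$. Since $\bbE[\br\bx^T\mid\bX]=0$, we have $\bbE\|\br\|^2\le\bbE\|\bs-\bL\bx\|^2$ for every matrix $\bL$ that depends only on $\bX$. It remains to choose $\bL$.

Let $\hS'$ be the second-moment matrix of the $n+1$ samples $(\bX,\bx)$, and let $\bar\bP'=\bbE[\bP\mid\bX,\bx]$. Take $\phi$ from \eqref{eq:phi} for these samples and $\bM=\bP$. By Stone--Weierstrass, we may replace $\phi$ by a finite linear combination of functions $(\lambda+x)^{-1}$ with $x>0$. Exchangeability gives
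\[
\bbE\|\bs-\phi(\hS')\bx\|^2=\bbE\tr\bigl[(\bar\bP'-\phi(\hS'))^2\hS'\bigr]=O(\eta n)+o(n).
\]
With $\bR=(\frac n{n+1}\hS+x\bI)^{-1}$, the Sherman--Morrison formula gives
\[
(\hS'+x\bI)^{-1}\bx=\frac{\bR\bx}{1+\bx^T\bR\bx/(n+1)}.
\]
The denominator is at least $1$. By Hanson--Wright and Lemma~\ref{lem:rmt}, it converges in probability to a constant. Hence $\bbE\|\phi(\hS')\bx-\bL\bx\|^2=o(n)$ for a matrix $\bL$ that depends only on $\bX$. Letting $\eta\to0$ gives $\bbE\|\br\|^2=o(n)$.
\end{proof}

\subsection{Solution of the relaxed problem}

The function $S=(1-Z)/(1+Z)$ maps the right half-plane into the unit disc. It is real for $p>0$ and tends to $1$ as $p\to+\infty$. With $\psi=-\log|S(i\omega)|$, we have $h=\tanh\psi$. The canonical factorization reads
\begin{equation}\label{eq:fact}
S(p)=\prod_b\frac{p-b}{p+\bar b}\,\exp\Bigl(-2\int_\bbR\frac{p\,d\chi(\omega)}{p^2+\omega^2}\Bigr),\qquad d\chi=\frac{\psi\,d\omega}{2\pi}+d\sing .
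\end{equation}
Here $b$ runs over the zeros of $S$, and $\sing\ge0$ is an even singular measure. Taking limits along the positive axis gives the sum rules
\begin{align}
\ell_\infty&:=\lim_{p\to\infty}-\frac p2\log|S(p)|=\chi(\bbR)+\sum_b\re b,\label{eq:s1}\\
\ell_a&:=-\frac1{2a}\log|S(a)|=\int\frac{d\chi}{a^2+\omega^2}+\frac1{2a}\sum_b\log\Bigl|\frac{a+b}{a-b}\Bigr|,\label{eq:s2}\\
\ell_0&:=\lim_{p\to0}-\frac1{2p}\log|S(p)|=\int\frac{d\chi}{\omega^2}+\sum_b\re\frac1b.\label{eq:s3}
\end{align}
When there are finitely many zeros, \eqref{eq:s1} and \eqref{eq:s3} follow from monotone convergence. Otherwise we use only that the right sides are at most the left sides, which is Fatou's lemma.

In terms of $\nu$, we have $\ell_\infty=|\nu|$. The constraint $m(-a^2)=1$ says that $S(a)=\frac{1-a}{1+a}$. If $\nu\{0\}>0$, then $S(0+)=-1$ and $\ell_0=1/\nu\{0\}$. If $m_0<\infty$, then $S(0+)=1$ and $\ell_0=m_0$. Conversely, every analytic $S$ with the properties above and $\ell_\infty<\infty$ comes from a finite measure $\nu$.

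\begin{proposition}\label{prop:EL}
Let $\nu$ maximize $J$ on $\calM$, and suppose that it is not a multiple of $\delta_0$. Then $|\nu|=1$. Moreover, there are $A>1$ and a real monic quadratic $q$ such that the function
\begin{equation}\label{eq:Q}
Q(p)=A\,\frac{q(p)q(-p)}{p^2(p^2-a^2)}=A-\frac B{p^2}+\frac C{p^2-a^2}
\end{equation}
has the following properties.
\begin{enumerate}
\item[(i)] $h(\omega)^2=(1-Q(i\omega))_+$ almost everywhere, and $h\not\equiv0$.
\item[(ii)] $\sing=0$, and the zeros of $S$ are the roots of $q$ with positive real part.
\item[(iii)] If $\gamma<1$, then $B>0$ and $\nu\{0\}=1-\gamma$. If $\gamma=1$, then $B=0$. If $\gamma>1$, then $m_0<\infty$ and $\sqrt B=\epsilon/(1+\epsilon m_0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In Steps 2--5 we assume that $m_0<\infty$ if $\gamma>1$. Step 6 justifies this. Thus $\ell_0<\infty$ when $\gamma\ne1$. When $\gamma=1$, all terms involving $\ell_0$ are omitted and $B=0$.

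\emph{Step 1: restoring the constraints.}
Let $\nu'$ be vaguely close to $\nu$, with nearby total mass and, if $\gamma<1$, nearby mass at $0$. We claim that if $\nu'$ violates the constraints of $\calM$ by at most $\eta$, then
\begin{equation}\label{eq:pen}
J(\nu')\le J_\star+O(\eta).
\end{equation}
First multiply $\nu'$ by $1+\alpha_1+\alpha_2/(\lambda+a^2)$ to restore the two inequality constraints. For $\gamma\ge1$, take $\alpha_2=0$. For $\gamma<1$, prescribing the two masses is a linear system in $(\alpha_1,\alpha_2)$, whose determinant is close to $\nu\{0\}(|\nu|/a^2-1)>0$. In both cases $\alpha_1,\alpha_2=O(\eta)$. The boundary value $Z(i\omega)$ becomes
\[
\Bigl(1+\alpha_1+\frac{\alpha_2}{\omega^2+a^2}\Bigr)Z(i\omega)-\frac{i\alpha_2\,\omega\,m(-a^2)}{\omega^2+a^2},
\]
so $h$ changes by a factor $1+O(\eta)$, uniformly in $\omega$.

Next push the measure forward by $\lambda\mapsto\alpha_3^2\lambda$ to restore $m(-a^2)=1$. Since $\nu$ is not concentrated at $0$, we can take $\alpha_3=1+O(\eta)$. This replaces $Z(p)$ by $Z(p/\alpha_3)/\alpha_3$. In all, $|\nu'|$, $\int h$ and $m_0$ change by factors $1+O(\eta)$, which proves \eqref{eq:pen}.

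\emph{Step 2: multipliers.}
For small $s\ge0$, we perturb the three parts of \eqref{eq:fact} simultaneously.
\begin{itemize}
\item Replace $\psi$ by $\psi+s\dot\psi$. Here $\dot\psi\ge-\psi$ is even, bounded and compactly supported in $\bbR\setminus\{0\}$.
\item Write the singular factor as $\Phi=\Phi^{1/3}\Phi^{2/3}$. For $t\in\{\frac13,\frac23\}$, replace $\Phi^t$ by its Frostman shift $(\Phi^t+s\beta_t)/(1+s\beta_t\Phi^t)$, with $\beta_t\in\bbR$.
\item Let $q_0$ be the real monic polynomial whose roots are the zeros of $S$. If there are infinitely many, use a finite conjugation-invariant family of at least three. Move these zeros to the roots of $q_0+s\dot q$, where $\dot q$ is real and $\deg\dot q<\deg q_0$.
\end{itemize}
These perturbations preserve the sign of $S(a)$ and, for $\gamma\ne1$, the value $S(0+)$. Only the first changes $h$. The directions $(\dot\psi,\beta_{1/3},\beta_{2/3},\dot q)$ form a convex set, and the derivatives $\dot J,\dot\ell_\infty,\dot\ell_a,\dot\ell_0$ at $s=0$ are linear on it. By \eqref{eq:pen}, there is a constant $L$ such that
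\[
\dot J\le L\bigl(|\dot\ell_a|+(\dot\ell_\infty)_+\mathbf 1_{\{|\nu|=1\}}+(\dot\ell_0)_+\mathbf 1_{\{\gamma<1,\ \nu\{0\}=1-\gamma\}}\bigr).
\]
The right side is a maximum of linear forms over a compact box. By Sion's minimax theorem, one of these forms bounds $\dot J$ in all directions. Using \eqref{eq:J}, we obtain constants $A\ge1$, $B\ge0$ and $C$ with
\begin{equation}\label{eq:mult}
\frac1{2\pi}\int(1-h^2)\,\dot\psi\,d\omega\le A\dot\ell_\infty+B\dot\ell_0-C\dot\ell_a .
\end{equation}
Here $A=1$ if $|\nu|<1$. For $\gamma<1$, $B=0$ if $\nu\{0\}>1-\gamma$. For $\gamma>1$, $B=\epsilon^2/(1+\epsilon m_0)^2$. Define $Q$ by the last expression in \eqref{eq:Q}.

\emph{Step 3: consequences of the three perturbations.}
For the first, \eqref{eq:mult} reads $\int(1-h^2-Q(i\omega))\dot\psi\le0$. Hence $1-h^2\le Q$ almost everywhere, with equality where $h>0$. This gives $h^2=(1-Q)_+$, and $Q\ge0$ on the imaginary axis.

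The other two perturbations can be applied with either sign, so the right side of \eqref{eq:mult} vanishes for them. For the second, this says
\[
2t\int(A+B\omega^{-2})\,d\sing=\frac Ca\sinh\Bigl(t\log\frac1{\Phi(a)}\Bigr),\qquad t=\tfrac13,\tfrac23 .
\]
If $\sing\ne0$, both sides are positive. Doubling $t$ then doubles the left side and more than doubles the right side. So $\sing=0$.

For the third, a zero $b$ contributes $\re U(b)$ to $A\ell_\infty+B\ell_0-C\ell_a$, where
\[
U(b)=Ab+\frac Bb-\frac C{2a}\log\frac{a+b}{a-b},\qquad U'=Q .
\]
The derivative in $s$ is minus the sum of the residues of $Q\dot q/q_0$ at the roots of $q_0$. It vanishes for every $\dot q$, so $q_0$ divides $p^2(p^2-a^2)Q(p)$. This polynomial is an even quartic, so it has at most two roots with positive real part. Hence $S$ has at most two zeros, and $q_0$ contains them all.

The quartic is nonnegative on the imaginary axis, so its roots there have even multiplicity. Its other roots come in pairs $\pm b$ with $\re b>0$. From each pair choose $b$ if it is a zero of $S$, counting multiplicity, and choose $-b$ otherwise. Together with half of each imaginary root's multiplicity, this defines $q$ and proves \eqref{eq:Q} and (ii).

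\emph{Step 4: nondegeneracy.}
Suppose that $h\equiv0$. Then $S$ is a Blaschke product of degree one or two. Degree one corresponds to a multiple of $\delta_0$. In degree two, $q=p^2-\alpha p+\lambda_1$ and $\nu=\alpha\delta_{\lambda_1}$, where $\lambda_1>0$ and $\alpha=\lambda_1+a^2$. If $\alpha<1$, then $A=1$ and $Q(i\sqrt{\lambda_1})=\alpha<1$, which contradicts $h\equiv0$. If $\alpha=1$, then $J(\nu)<1/m_0=1-a^2$, which contradicts \eqref{eq:iso}. So $h\not\equiv0$.

If $A=1$, then $h\not\equiv0$ forces $C>B$. In that case $h\asymp1/|\omega|$ at infinity, which is impossible because $h$ is integrable. So $A>1$ and $|\nu|=1$. In the variable $z=-p^2$ we therefore have
\begin{equation}\label{eq:h2}
1-Q=(A-1)\frac{(z-\lambda_-)(\lambda_+-z)}{z(z+a^2)},\qquad 0\le\lambda_-<\lambda_+,
\end{equation}
and $\lambda_-=0$ exactly when $B=0$. For $\gamma<1$, finiteness of $\int\psi\,\omega^{-2}d\omega$ forces $\lambda_->0$. Then $B>0$ and $\nu\{0\}=1-\gamma$.

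\emph{Step 5: boundary regularity.}
Let $q_1=q$ if $B>0$, and $q_1=q/p$ if $B=0$. By (ii), $\log|S/q_1|$ is the Poisson integral of $-\psi-\log|q_1(i\omega)|$. Where $h>0$, we have $\exp(-\psi)=\sqrt Q/(1+h)$, so the logarithmic singularities of the two terms cancel. The boundary function is thus locally H\"older, and it is real analytic away from the endpoints of $\{h>0\}$. Hence $S/q_1$ extends continuously and without zeros to the closed half-plane. It extends analytically across the imaginary axis away from those endpoints. When $B=0$, the point $\omega=0$ is interior to $\{h>0\}$.

\emph{Step 6: $m_0<\infty$ for $\gamma>1$.}
Suppose instead that $m_0=\infty$. The set $\calM$ is the same for all $\gamma\ge1$ with $a$ fixed, and the last term of \eqref{eq:J} is nonnegative. So $\nu$ is also a maximizer for $\gamma=1$. By Steps 2--5 for that case, $Z$ is continuous at $0$, with $Z_0=Z(0)\in(0,\infty)$.

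Translate $\nu$ by $\eta^2$. This violates the constraints by $O(\eta^2)$. The new value of $m_0$ is $Z(\eta)/\eta$, so the last term of \eqref{eq:J} increases by $\eta/Z_0+o(\eta)$. The term $\frac1{2\pi}\int h$ equals $\int(1+\lambda|m|^2)^{-1}d\nu_{\rm ac}$, and it becomes $\int(1+(\lambda+\eta^2)|m|^2)^{-1}d\nu_{\rm ac}$. It therefore decreases by at most
\[
\frac1{2\pi}\int h(\omega)\frac{\eta^2}{\omega^2+\eta^2}\,d\omega=\frac{Z_0}{1+Z_0^2}\,\eta+o(\eta).
\]
The net gain is positive and of order $\eta$, which contradicts \eqref{eq:pen}.
\end{proof}

\subsection{The maximizer is a sample spectrum}

The Marchenko--Pastur equation gives an explicit formula for the inverse function of $m$; see \cite{SC}. We construct such an inverse for the maximizer, and read the population spectrum from it. Write $\bbC^+$ for the upper half-plane.

\begin{proposition}\label{prop:real}
Let $\nu$ be as in Proposition~\ref{prop:EL}. There is a measure $\sigma$ of mass $\gamma$, with compact support in $(0,\infty)$, such that $m(-x)$ solves \eqref{eq:MP} for all $x>0$.
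\end{proposition}

\begin{proof}
\emph{Step 1: the gain is analytic.}
For $z\in\bbC^+$ take $p=\sqrt{-z}$ with $\re p>0$. The argument of \eqref{eq:h2} is
\[
[\arg(z-\lambda_-)-\arg z]+[\arg(z-\lambda_+)-\arg(z+a^2)]-\pi\in(-\pi,\pi).
\]
So \eqref{eq:h2} has an analytic square root $g$ with $\re g>0$. Its boundary values are as follows. It equals $h(\sqrt\lambda)$ on $(\lambda_-,\lambda_+)$, and is imaginary on the rest of $(0,\infty)$. It is positive on $(-a^2,0)$, and equals $-i|g|$ on $(-\infty,-a^2)$. Define
\begin{equation}\label{eq:G}
G=\frac{1-gZ}{1-Z^2}=\frac{1+S}4\Bigl(\frac{Q}{(1+g)S}+1+g\Bigr).
\end{equation}
Every zero of $S$ is cancelled by a zero of $Q$, so $G$ is analytic on $\bbC^+$. By Step 5 above, it is continuous up to the real line, except possibly at $0$ and $-a^2$. It tends to $1$ at infinity and is $O(|z+a^2|^{-1/2})$ near $-a^2$. At $0$ we use (iii), and $g\sim\sqrt B/p$ when $B>0$, to get the finite positive limit
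\begin{equation}\label{eq:G0}
G(0)=\frac{\sqrt B}{1-\gamma}\ \ (\gamma<1),\qquad G(0)=\frac1{1+Z(0)^2}\ \ (\gamma=1),\qquad G(0)=\frac1{1+\epsilon m_0}\ \ (\gamma>1).
\end{equation}

We now examine $\im G$ on the real line.
\begin{itemize}
\item On $(\lambda_-,\lambda_+)$, substituting $g=(Z+\bar Z)/(1+|Z|^2)$ gives $G=1/(1+|Z|^2)$.
\item On the rest of $(-a^2,\infty)$, $g$ and $Z$ are both real or both imaginary, so $G$ is real.
\item On $(-\infty,-a^2)$ we have $Q>1$. So $S$ has no zero for $p\ge a$, and $0<Z<1$ there. Hence $\im G=|g|Z/(1-Z^2)>0$.
\end{itemize}
By the Phragm\'en--Lindel\"of principle, $\im G>0$ on $\bbC^+$. By reflection, $G$ extends to $\bbC\setminus(-\infty,-a^2]$, and it is strictly increasing on $(-a^2,\infty)$. With \eqref{eq:G0}, this gives $0<G<1$ on $[0,\infty)$.

By \eqref{eq:G}, $S=-1$ would give $G=0$, and $S=1$ would give $G=1$. So the boundary values of $m$ on $(0,\infty)$ are finite and nonzero. In particular, $\nu$ has no atoms there and has compact support.

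Put $V=G/(1-G)$. This function is continuous on the closed upper half-plane, with $V(-a^2)=-1$, and satisfies $\im V\ge0$ there. It is positive and increasing on $[0,\infty)$. Since $1-G=Z(g-Z)/(1-Z^2)$ and $|g|\to\sqrt{A-1}$, we have $|V|\asymp|z|^{1/2}$ at infinity.

\emph{Step 2: a conformal map.}
Define
\[
\zeta(z)=-\frac1{m(z)}\quad(\im z>0),\qquad \zeta(z)=-z\,m(z)V(z)\quad(\im z<0).
\]
On $(\lambda_-,\lambda_+)$ we have $V=1/(\lambda|m|^2)$, so the two boundary values agree. Hence $\zeta$ is analytic on
\[
\Omega_0=\bbC\setminus\bigl((-\infty,\lambda_-]\cup[\lambda_+,\infty)\bigr).
\]
Its boundary values on both sides of the two slits are finite. They are real, except on the lower side of $(-\infty,-a^2)$, where $-zm(z)>0$ and so $\im\zeta\le0$. At infinity, $\zeta=z+O(1)$ in the upper half-plane and $\zeta=V+o(1)$ in the lower one. In both cases $\zeta\to\infty$.

It follows that $\zeta$ is a proper map from $\Omega=\{z\in\Omega_0:\im\zeta>0\}$ to $\bbC^+$. So all points of $\bbC^+$ have the same number of preimages, counted with multiplicity. Now $\im\zeta$ is bounded above on the lower half-plane, and $-1/m$ is univalent near infinity. Hence a point with large imaginary part has exactly one preimage. Therefore $\zeta:\Omega\to\bbC^+$ has an analytic inverse $\theta$.

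\emph{Step 3: the population spectrum.}
We claim that $\im(w-\theta(w))\ge0$. This is clear if $\im\theta(w)\le0$. Otherwise it is the inequality $\im(-1/m(z))\ge\im z$, which holds for any probability measure by Cauchy--Schwarz. The function $w-\theta(w)$ is also analytic at infinity, and real for large real $w$. Hence
\begin{equation}\label{eq:nev}
w-\theta(w)=\text{const}+\int\frac{d\tilde\sigma(t)}{t-w}
\end{equation}
for a finite measure $\tilde\sigma\ge0$ with compact support in $\bbR$.

We next show that $\theta$ extends analytically across $(-\infty,0]$ with real values, and that $\theta(0)=0$ and $\theta'(0)=1-\gamma$. By uniqueness of preimages, it is enough to exhibit local inverses of $\zeta$ that send the upper half-plane into $\Omega$.
\begin{itemize}
\item Let $\gamma<1$. The function $-1/m$ is analytic near $(-\infty,0]$ and maps this ray onto itself with positive derivative. Its derivative at $0$ is $1/(1-\gamma)$.
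\item Let $\gamma=1$. The same argument covers $(-\infty,0)$. Near $0$, the set $\Omega_0$ is parametrized by $z=-p^2$ with $\im p<0$, and $\zeta=-p/Z(p)$. This map has a real analytic inverse $p(w)$ with $p'(0)<0$. So $\theta(w)=-p(w)^2$.
\item Let $\gamma>1$, and put $w_-=-1/m(\lambda_-)<0$. The function $-1/m$ maps $(-\infty,\lambda_-)$ onto $(-\infty,w_-)$ with positive derivative. Both $m$ and $V$ are positive and increasing on $[0,\lambda_-)$. So the lower branch $-\lambda m(\lambda)V(\lambda)$ maps this interval onto $(w_-,0]$ with negative derivative. By \eqref{eq:G0}, its derivative at $0$ is $-m_0V(0)=-1/\epsilon$. The remaining singularity at $w_-$ is removable, because $\theta$ is bounded on bounded sets.
\end{itemize}
Thus $\tilde\sigma$ has compact support in $(0,\infty)$. Put $d\sigma=t^{-2}d\tilde\sigma$. Since $\theta(0)=0$, equation \eqref{eq:nev} becomes
\[
\theta(w)=w-w\int\frac{t}{t-w}\,d\sigma(t).
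\]
The identity $\theta'(0)=1-\gamma$ gives $|\sigma|=\gamma$. Substituting $w=-1/m(-x)$ and $\theta(w)=-x$ gives \eqref{eq:MP}.
\end{proof}

\subsection{End of the proof}

\emph{The formula.}
Take a maximizer as in Proposition~\ref{prop:EL}, and write $A=k^{-2}$ and $q(p)=p^2-aup+a^2v$. Then $h(\omega)=H(\omega/a)$ and $\sqrt B=a|v|/k$. By \eqref{eq:h2}, $q(a)\neq0$. The sign of $S(a)$ is that of $q(a)=a^2(1-u+v)$, and for $v\ne0$ we have $S(0+)=\sign v$. With (iii), these facts give the sign conditions of admissibility, and the sum rules \eqref{eq:s1}--\eqref{eq:s3} become \eqref{eq:E1}--\eqref{eq:E3}. For $\gamma>1$ we use here that $\sqrt B=\epsilon/(1+\epsilon m_0)$ is equivalent to $am_0=k/v-a/\epsilon$.

Conversely, any admissible triple defines a measure $\nu$ through \eqref{eq:lf}. The same identities, read backwards, show that $\nu\in\calM$. In both directions,
\[
J(\nu)=a\Bigl(\frac1\pi\int_0^\infty H(y)\,dy+\frac{v_+}k\Bigr).
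\]
So the maximum in \eqref{eq:F} is attained, and $F(\kappa,e)=\kappa J_\star$.

We also have
\begin{equation}\label{eq:strict}
J_\star>1-a^2 .
\end{equation}
Otherwise $\nu_{\rm iso}$ would be a maximizer. For this measure $\rho=t\mu$, so $|Z|$ would be constant on $(\lambda_-,\lambda_+)$. This contradicts the strict monotonicity of $G$. By \eqref{eq:iso}, no maximizer is a multiple of $\delta_0$.

\emph{The case $0<e<\min(1,\kappa)$.}
Theorem~\ref{thm:main}(a) is \eqref{eq:upper}. For any maximizing triple, Proposition~\ref{prop:real} applies to its measure $\nu$. Put $\sigma_\star=\kappa\sigma$. Equation \eqref{eq:MP} at $x=a^2$ gives $\int\frac t{1+t}\,d\sigma_\star=e$. Lemma~\ref{lem:bayes} now proves Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:lf}.

\emph{The case $e=0$.}
Part (b) is trivial. The argument of Section~\ref{sec:upper} applies with $a=1$, where $\calM=\{\delta_0\}$ and $J(\delta_0)=0$. This gives part (a).

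\emph{The case $e\ge\min(1,\kappa)$.}
Part (a) follows from \eqref{eq:split}. For part (b) with $e=1$, take $\bT_d=d\,\bI$ and use the Wiener error as the lower bound. If $\kappa\le e<1$, let $\bT_d$ be $t$ times a coordinate projection of rank $r$, where $n<r<d$ and $r/d\to e$.

Given $\bX$, the range of $\bSigma$ is the sum of the row space of $\bX$ and a uniformly random $(r-n)$-dimensional subspace of its orthogonal complement. So $\bx/\sqrt t$ is standard normal on the row space. Its component in the complement is independent and spherically symmetric, with a chi-distributed radius. Thus the conditional law of $\bx/\sqrt t$ has a density which, up to rotation, depends only on $n$, $r$ and $d$.

Fix these three numbers and let $t\to\infty$. Translation is continuous in $L^1$, so the total variation distance between the laws of $(\bX,\bx+\bz,\bz)$ and $(\bX,\bx,\bz)$ tends to $0$. In the second triple, $\bz$ is independent of the other two entries. Truncating $\bz$ then shows that $\bbE[\bz\mid\bX,\bx+\bz]\to0$ in $L^2$. Hence the Bayes error tends to $d$. Choose $t=t_d\ge d$ so large that it is at least $d-1$. \qed

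\section{Proof of Corollaries~\ref{cor:regret} and~\ref{cor:phase}}

\emph{Corollary~\ref{cor:regret}.}
The lower bound follows from Theorem~\ref{thm:main}(b), because $\EW$ is invariant under rotations. For the upper bound, take nearly worst covariances for $\hat\bW$. Pass to a subsequence along which $\EW(\bSigma)/d$ converges, and apply Theorem~\ref{thm:main}(a).

\medskip\noindent\emph{Corollary~\ref{cor:phase}(a).}
The strict inequality is \eqref{eq:strict}. For the upper bound, let $\nu$ be a maximizer, let $\sigma$ be as in Proposition~\ref{prop:real}, and write $m'=m'(-a^2)$. Differentiating \eqref{eq:MP} and using Cauchy--Schwarz gives
\[
\frac1{m'}=1-\int\frac{t^2}{(1+t)^2}\,d\sigma\le1-\gamma e^2 .
\]
From the definition of $\mu$ and the derivative of \eqref{eq:rho},
\[
\int\frac{d\mu}{\lambda+a^2}=\frac{\gamma(1-e)}{a^2},\qquad
\int\frac{d(\mu+\rho)}{(\lambda+a^2)^2}=\frac{\gamma-a^2(1-a^2)m'}{a^4}\le\frac{\gamma(1-e)}{a^4(1-\gamma e^2)} .
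\]
In \eqref{eq:dual}, take the best multiple of $1/(\lambda+a^2)$. This gives $\gamma-J_\star\ge\gamma(1-e)(1-\gamma e^2)$, which is the claim.

\medskip\noindent\emph{Corollary~\ref{cor:phase}(b).}
Part (a) gives $0<R(\kappa)\le\max\{1-\kappa,\frac4{27\kappa}\}$. For $\gamma=1+\epsilon\ge1$, write
\[
\Delta(\epsilon):=\gamma R(\kappa)-\epsilon=\Bigl(\sup_{0<a<1}\ \sup_{\nu\in\calM}\bigl[J(\nu)-(1-a^2)-\epsilon\bigr]\Bigr)_+ .
\]
For fixed $a$, the set $\calM$ does not depend on $\epsilon$. The bracket depends on $\epsilon$ only through $\epsilon/(1+\epsilon m_0)-\epsilon$, which is nonincreasing and $1$-Lipschitz. So $\Delta$ is nonincreasing and continuous, and $\Delta(0)=R(1)>0$.

It remains to show that $R(\kappa)=1-\kappa$ for some $\kappa>0.819$. This holds at $\kappa=\frac12(1+\sqrt{11/27})=0.8191\ldots$, where $\frac4{27\kappa}=1-\kappa$.

\medskip\noindent\emph{Corollary~\ref{cor:phase}(c).}
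Only the lower bound remains. Fix a probability measure $\xi$ with a smooth density and compact support in $(0,\infty)$. The function $\varphi(p)=\int\frac{\lambda}{\lambda+p^2}\,d\xi$ is bounded and Lipschitz on the right half-plane. For small $\gamma$, take $\nu=(1-\gamma)\delta_0+\gamma\xi$. Then
\[
pZ(p)=1-\gamma\varphi(p),\qquad S(p)=\frac{p-1+\gamma\varphi(p)}{p+1-\gamma\varphi(p)}.
\]
This measure belongs to $\calM$ for the value $a\in(\sqrt{1-\gamma},1)$ that solves $a^2=1-\gamma\varphi(a)$. By contraction, $S$ has a single zero $b$, which solves $b=1-\gamma\varphi(b)$. The function $S(p)\frac{p+b}{p-b}$ is bounded away from zero, so $\sing=0$. Also $\psi=O(\gamma)$, with support in a fixed compact set. By \eqref{eq:s1},
\[
J(\nu)=\frac1{2\pi}\int\psi\,d\omega-O(\gamma^3)=1-b-O(\gamma^3).
\]
Since $a-b=\frac12\gamma\varphi(1)+O(\gamma^2)$, we get
\begin{align*}
\gamma R(\kappa)\ge J(\nu)-(1-a^2)&=\gamma\bigl(\varphi(b)-\varphi(a)\bigr)+O(\gamma^3)\\
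&=\gamma^2\int\frac{\lambda\,d\xi}{1+\lambda}\int\frac{\lambda\,d\xi}{(1+\lambda)^2}+O(\gamma^3).
\end{align*}
Let $\gamma\to0$, and then let $\xi$ concentrate at $\lambda=2$. This gives $\liminf\kappa R(\kappa)\ge\frac23\cdot\frac29=\frac4{27}$. \qed

\end{document}
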